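# Optimal episode rates for keeping a feedback gain stabilizing under slow plant variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noise-free discrete-time linear time-varying systems under a linear state feedback whose gain is updated from data. We ask how many updates, or episodes, are needed for the gain to stabilize the frozen plant at every time. The plant is known initially and then moves in a compact set of controllable pairs. The guarantee must hold at all speeds up to a small bound $\bar\delta$, while episodes are counted at the actual speed $\delta\le\bar\delta$. When the set is sufficiently large, the least worst-case number of episodes per step over deterministic controllers is of order $\delta$ in state dimensions one and two. In every higher dimension it is of order $\min\{\bar\delta,\sqrt{\delta/\ln(1/\bar\delta)}\}$. One exponentially stabilizing event-triggered controller attains these orders without knowing $\delta$. For an identity input matrix and an unrestricted state matrix, the constant in the square-root law tends to one as $\delta\to0$ and then $\bar\delta\to0$.

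## I. Introduction

Redesigning a controller during operation is costly, so it is attractive to do so only when the data call for it. Iannelli and Postoyan [1] develop this idea for unknown linear time-varying (LTV) systems. They hold a state-feedback gain while a Lyapunov function decays along the measured solution, and otherwise start a new *episode*. Such a test sees only one trajectory. That trajectory may align with a dominant mode while the plant drifts, unobserved, to instability in another direction. The test then remains satisfied although a small perturbation of the state would start to grow. This suggests a question: *how often must the gain be updated if it has to stabilize the current plant at all times?*

Existing data-based schemes for time-varying plants update the gain periodically, using a bound on the speed of the plant [2], or at every step [3]–[6]. Triggered updates are used for constant parameters in [7] and for finitely many modes in [8]. Unobserved loss of stability under poor excitation is the classical mechanism of bursting [9], and [10] derives performance lower bounds from it for a class of estimators. The recent work [11] bounds the regret caused by safety constraints on learning. To our knowledge, none of these works bounds from below the number of updates needed to remain stabilizing, or gives a scheme that is optimal in this respect.

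We call a controller $\bar\delta$-safe if the frozen closed loop is Schur at all times whenever the plant moves by at most $\bar\delta$ per step. Let $r^\star(\delta,\bar\delta)$ be the least worst-case episode rate of such controllers on plants of speed at most $\delta$. Controllers are deterministic, know the initial plant and measure the state exactly (Section IV). For every sufficiently large compact set of controllable pairs with $n$ states, and small $\bar\delta$, we prove that

$$
r^\star(\delta,\bar\delta)\asymp
\begin{cases}
\delta, & n\le 2,\\[2pt]
\min\Big\{\bar\delta,\ \sqrt{\delta/\ln(1/\bar\delta)}\Big\}, & n\ge 3.
\end{cases}\tag{1}
$$

For the upper bound we place all closed-loop poles on one circle, so that the decaying state keeps visiting every direction under a *constant* gain (Section V). The trigger checks whether the last $n$ transitions still certify this gain (Section VI). For the lower bound we show that every safe controller must maintain this kind of excitation (Section VII). A complex conjugate pair of poles keeps equal moduli under perturbation, but three poles need not. In $L$ steps the plant can separate their moduli by about $\delta L$, which unbalances the modes by a factor of about $\exp(\delta L^2)$. This explains both the square root and the threshold in dimension. Two case studies give the exact constant for an identity input matrix and show that stabilizability cannot replace controllability.

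The general stability conditions in [1] concern the closed-loop solutions, whereas ours concern only the plant. Periodic updates, as in [2], need a rate of order $\bar\delta$ to be safe. By (1), for $n\le2$ event-triggering improves on this order as soon as $\delta\ll\bar\delta$. For $n\ge3$ it does so only when $\delta\ll\bar\delta^2\ln(1/\bar\delta)$, whatever the triggering rule.

## II. Notation

Time intervals are intervals of integers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\varrho(\cdot)$ for the spectral radius and $Z^\dagger$ for the pseudoinverse. For square $Z$, $\operatorname{cond}Z:=\|Z\|\|Z^{-1}\|$, which is infinite if $Z$ is singular. Left eigenvectors are complex rows. Throughout, $\ell:=\ln(1/\bar\delta)$.

The symbols $c,C$ denote positive constants that may change from line to line. Unless otherwise stated, these constants, those implied by $\asymp$, and the threshold implied by "for small $\bar\delta$" depend only on the set $\mathcal P$ of Section IV.

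The orthogonal matrix $\Pi\in\mathbb R^{n\times n}$ is defined by $\Pi e_i=e_{i+1}$ for $i<n$ and $\Pi e_n=-e_1$. Its eigenvalues are the $n$ distinct solutions of $\lambda^n=-1$. Let $\phi_1,\dots,\phi_n$ be corresponding orthonormal left eigenvectors, and note that $|\phi_ie_1|=n^{-1/2}$. The size of the weakest mode of $z\in\mathbb R^n$ is
$$\mu(z):=\min_i|\phi_iz|.$$

## III. Background

We use two known facts about a controllable pair $(A,B)$ with $n$ states and $m$ inputs.

- By Heymann's lemma [12], there are a matrix $K$ and a vector $g$ such that $(A+BK,Bg)$ is controllable.
- Let $p(0),\dots,p(T-1)$ be persistently exciting of order $n+1$, meaning that its Hankel matrix with $n+1$ block rows has full row rank. By [13, Corollary 2], along any solution to $x^+=Ax+Bp$, the vectors $(x(k),p(k))$, $k\in[0,T-1]$, span $\mathbb R^{n+m}$.

The next lemma bounds how fast a perturbed rotation loses excitation. Its proof uses the classical device of following the frozen eigenvectors.

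**Lemma 1.** There are $\nu_0\in(0,1/2]$ and $c,C>0$, depending only on $n$, with the following property. Let $L\ge n$, $|z(0)|=1$ and $z(k+1)=(\Pi+E(k))z(k)$, where
$$\|E(0)\|+\sum_{k=0}^{L-2}\|E(k+1)-E(k)\|\le\nu\le\nu_0 .$$
Set $\Lambda:=\sum_{k<L}\|E(k)\|$ and $Z:=[z(L-n)\ \cdots\ z(L-1)]$. Then
$$\frac1{\operatorname{cond}Z}\ge c\,\mu(z(0))\,e^{-(2+\nu)\Lambda}-C\nu.\tag{2}$$
If $n\le2$, then $\operatorname{cond}Z\le C$. □

**Proof:** The eigenvalues of $\Pi$ are simple. Hence, for small $E$, the matrix $\Pi+E$ has left eigenvectors $\psi_i(E)$ that are Lipschitz in $E$, with $\psi_i(0)=\phi_i$. Its eigenvalues have modulus at least $1-\|E\|$. Let $\zeta(k):=\psi_i(E(k))z(k)$. As $|z(k)|\le e^\Lambda$,
$$|\zeta(k+1)|\ge(1-\|E(k)\|)|\zeta(k)|-C\|E(k+1)-E(k)\|e^\Lambda .$$
Moreover, $|\zeta(k)-\phi_iz(k)|\le C\nu e^\Lambda$, and $1-a\ge e^{-(1+\nu)a}$ for $0\le a\le\nu$. Iterating, we find that $z:=z(L-n)$ satisfies
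$$\mu(z)/|z|\ge\mu(z)e^{-\Lambda}\ge\mu(z(0))e^{-(2+\nu)\Lambda}-C\nu .$$

The matrix $Z$ is within $C\nu|z|$ of $[z\ \Pi z\ \cdots\ \Pi^{n-1}z]$. The singular values of the latter are $\sqrt n|\phi_iz|$, because the Vandermonde matrix of the eigenvalues of $\Pi$ is $\sqrt n$ times a unitary matrix. Thus $1/\operatorname{cond}Z\ge c\mu(z)/|z|-C\nu$, which gives (2).

If $n\le2$, then $\mu(z)=|z|/\sqrt n$ for every real $z$, since for $n=2$ the eigenvectors can be taken conjugate. The last claim follows after reducing $\nu_0$. ■

## IV. Modeling and objectives

### A. Plant and controllers

Consider the system
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad u(k)=K(k)x(k),\tag{3}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The matrix $\Theta(k):=[A(k)\ B(k)]$ takes values in a known set $\mathcal P$. We denote by $\Sigma(\delta)$ the set of such sequences with $\|\Theta(k+1)-\Theta(k)\|\le\delta$ for all $k$, and define
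$$F(k):=A(k)+B(k)K(k),\qquad \operatorname{var}(s,k):=\sum_{i=s}^{k-1}\|\Theta(i+1)-\Theta(i)\|.$$

A *controller* is any deterministic rule that selects $K(k)$ from $\Theta(0)$ and $x(0),\dots,x(k)$. An *episode* occurs at $k\ge1$ if $K(k)\ne K(k-1)$, and $N(k)$ is the number of episodes in $[1,k]$. Probing is therefore allowed, but every change of gain used to implement it is counted.

### B. Design objective

**Definition 1.** A controller is *$\bar\delta$-safe* if $\varrho(F(k))<1$ for all $k\ge0$, all $\Theta\in\Sigma(\bar\delta)$ and all $x(0)\ne0$. For $0<\delta\le\bar\delta$, the *optimal episode rate* is
$$r^\star(\delta,\bar\delta):=\inf_{\bar\delta\text{-safe controllers}}\ \sup_{\Theta\in\Sigma(\delta),\ x(0)\ne0}\ \limsup_{k\to\infty}\frac{N(k)}k. \qquad\square$$

No episode is needed when one gain stabilizes all of $\mathcal P$. Lower bounds thus require $\mathcal P$ to be large enough, which we formalize as follows.

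**Definition 2.** The set $\mathcal P$ is *rich*, with center $[A_0\ B_0]$, if there are $r_0\in(0,1]$ and $W\ge1$ with the following property. For every unit vector $v\in\mathbb R^n$ there is $w$ such that $|w|\le W$, $v^\top w\ge3n$ and
$$[A_0+D+t\,wv^\top\ \ B_0]\in\mathcal P\quad\text{whenever }\|D\|\le r_0,\ 0\le t\le1. \qquad\square$$

Richness involves variations of $A$ only. We will use it through the fact that the traces of two Schur matrices differ by less than $2n$.

**Lemma 2.** Every controllable pair is the center of a rich compact set of controllable pairs. □

**Proof:** Fix a unit vector $v_0$ and let $i$ be the least integer with $v_0^\top A_0^iB_0\ne0$. Choose $w\in\operatorname{im}(A_0^iB_0)$ with $v_0^\top w=4n$, and set $A_t:=A_0+twv_0^\top$. Then $A_t^jB_0=A_0^jB_0$ for $j\le i$, so the reachable subspace of $(A_t,B_0)$ contains $w$. This subspace is therefore invariant under $A_0$. It also contains $\operatorname{im}B_0$, so it equals $\mathbb R^n$.

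Since controllability is an open property, there is $r(v_0)\in(0,1]$ such that $(A_t+D,B_0)$ is controllable for $0\le t\le1$ and $\|D\|\le2r(v_0)$. Within this compact set, the same $w$ meets the requirements of Definition 2, with $r_0=r(v_0)$, for every unit $v$ such that $|v-v_0||w|<r(v_0)$. Cover the unit sphere by finitely many such neighborhoods and take the union of the corresponding sets. ■

In particular, consider the compact set of pairs with $\|\Theta\|\le a$ whose controllability matrix has smallest singular value at least $1/a$. It is rich for all large $a$.

## V. Controller design

In this section and the next, $\mathcal P$ is a compact set of controllable pairs.

### A. Nominal design

**Lemma 3.** There is $M\ge1$ such that every $\hat\Theta=[\hat A\ \hat B]\in\mathcal P$ admits $\hat K$ and $H$ with
$$H(\hat A+\hat B\hat K)H^{-1}=\tfrac12\Pi,\qquad \|\hat\Theta\|,\|\hat K\|,\|H\|,\|H^{-1}\|\le M. \qquad\square$$

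**Proof:** Heymann's lemma and single-input pole placement give $\hat K$ and $g$ such that $\hat F:=\hat A+\hat B\hat K$ has characteristic polynomial $\lambda^n+2^{-n}$ and $(\hat F,\hat Bg)$ is controllable. Take for $H^{-1}$ the matrix with columns $(2\hat F)^i\hat Bg$, $i\in[0,n-1]$. The identity follows from $(2\hat F)^n=-I$. The same Heymann reduction works near $\hat\Theta$, and there $\hat K$ and $H$ depend continuously on the plant. A finite cover of $\mathcal P$ yields $M$. ■

We call $(\hat\Theta,\hat K,H)$ a *design*. Given a design, let $y:=Hx$ and
$$\Delta(k):=H\big(A(k)+B(k)\hat K\big)H^{-1}-\tfrac12\Pi .$$
This matrix is linear in $\Theta(k)-\hat\Theta$, and
$$\|\Delta(k)\|\le2M^3\|\Theta(k)-\hat\Theta\|,\qquad\|\Delta(k+1)-\Delta(k)\|\le2M^3\operatorname{var}(k,k+1).\tag{4}$$
An input $u=\hat Kx+q$ is implemented through the gain $K=\hat K+qx^\top/|x|^2$. We will maintain at all times the inequality
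$$\|HF(k)H^{-1}-\tfrac12\Pi\|\le\tfrac14.\tag{5}$$
It places the singular values of $HF(k)H^{-1}$ between $1/4$ and $3/4$. The loop is then stable and the state never vanishes.

Fix a sequence $p(0),\dots,p(T-1)$ that is persistently exciting of order $n+1$, with $|p(i)|\le1$. Note that $T>n$, and set $\gamma:=4^{-T}/(8M^5)$.

**Lemma 4.** Let $x(s)\ne0$, and let one design be used on an interval of at most $T$ steps starting at $s$. If $\|\Delta(k)\|\le1/8$ and $|q(k)|\le\gamma|x(s)|$ on this interval, then the gain is well defined and (5) holds on it. □

**Proof:** If (5) holds on $[s,k-1]$, then $|x(k)|\ge4^{-T}M^{-2}|x(s)|$. The term due to $q(k)$ in $HF(k)H^{-1}$ therefore has norm at most $M^3|q(k)|/|x(k)|\le1/8$, and (5) holds at $k$. ■

### B. Updating the design

An update starting at time $t$ has two phases.

*(S1) Identification.* Using the old design, apply $q(t+i)=\gamma|x(t)|p(i)$ for $i\in[0,T-1]$. Let $Z$ have columns $(x(t+i),u(t+i))$ and let $X$ have columns $x(t+i+1)$. At $s:=t+T$, switch to a design whose $\hat\Theta$ is a point of $\mathcal P$ nearest to $XZ^\dagger$.

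*(S2) Balancing.* Consider the new model $y^+=\frac12\Pi y+H\hat Bq$. By compactness, its controllability matrix has a right inverse of norm at most $C$. Hence there is a constant $\gamma'>0$ such that the model can be steered in $n$ steps, with $|q|\le\gamma|x(s)|$, from $y(s)$ to any of the points
$$\xi_a:=-2^{-n}y(s)+a\gamma'|y(s)|e_1,\qquad a\in\{0,\dots,n\}.$$
Apply on $[s,s+n-1]$ the sequence $q$ associated with a maximizer of $\mu(\xi_a)$.

**Proposition 1.** There are $C_1\ge2M^3$ and $c>0$ such that the following holds for small $\bar\delta$ and $\Theta\in\Sigma(\bar\delta)$. Suppose $x(t)\ne0$ and the old design satisfies $\|\Delta(k)\|\le1/8$ on $[t,t+T-1]$. Then (5) holds during (S1) and (S2), and the new design satisfies
$$\|\Delta(k)\|\le C_1\operatorname{var}(t,k)\qquad\forall k\ge t+T,\tag{6}$$
$$\mu(y(t+T+n))\ge c\,|y(t+T+n)|>0.\tag{7}$$
□

**Proof:** Lemma 4 applies to (S1). By homogeneity, assume $|x(t)|=1$. Let $Z^\circ$ be the data matrix that the plant frozen at $\Theta(t)$ would produce under $u=\hat Kx+q$. The pair $(A(t)+B(t)\hat K,B(t))$ is controllable and $(x,q)\mapsto(x,u)$ is invertible, so $Z^\circ$ has full row rank by [13].

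This matrix depends continuously on $(\Theta(t),\hat K,x(t))$, which lies in the compact set defined by $\Theta(t)\in\mathcal P$, $\|\hat K\|\le M$ and $|x(t)|=1$. Its smallest singular value is thus at least $c$. Since $\|Z-Z^\circ\|\le C\bar\delta$, the same is true of $Z$, with a smaller $c$, for small $\bar\delta$.

Now $\|X-\Theta(t)Z\|\le C\operatorname{var}(t,t+T)$, and projecting on $\mathcal P$ at most doubles the estimation error. Hence $\|\hat\Theta-\Theta(t)\|\le C\operatorname{var}(t,t+T)$, and (6) follows from (4). In particular, Lemma 4 also applies to (S2) for small $\bar\delta$.

For each $i$, the numbers $\phi_i\xi_a$ are at least $d:=\gamma'|y(s)|/\sqrt n$ apart, so at most one of them has modulus less than $d/2$. There are $n$ indices $i$ and $n+1$ values of $a$. The selected target therefore satisfies $\mu(\xi_a)\ge d/2$. Finally, $|\xi_a|\le C|y(s)|$ and $|y(s+n)-\xi_a|\le C\bar\delta|y(s)|$, which proves (7). ■

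Phase (S1) uses no earlier estimate of $B$. This matters because, while $\hat K$ is held, $B$ can drift far without changing $A+B\hat K$.

## VI. Episode-triggering

The controller operates in *cycles*. Cycle $j$ starts at $t_j$, performs (S1) and (S2), and then holds $K=\hat K$ until $t_{j+1}$. We take $t_0=0$, with a design for $\Theta(0)$ as the old design. Define
$$\hat Y(k):=[y(k-n)\ \cdots\ y(k-1)],\qquad Y(k):=[y(k-n+1)\ \cdots\ y(k)].$$
Let $\tau:=\lfloor1/(16C_1\bar\delta)\rfloor$, which exceeds $T+2n$ for small $\bar\delta$. The time $t_{j+1}$ is the first $k\ge t_j+\tau$ at which the condition
$$\operatorname{cond}\hat Y(k)\le\bar\delta^{-1/2}\quad\wedge\quad\big\|Y(k)\hat Y(k)^{-1}-\tfrac12\Pi\big\|\le\tfrac1{16}\tag{8}$$
fails. If it never fails, $t_{j+1}=\infty$.

**Lemma 5.** Let $\Theta\in\Sigma(\delta)$. If $K=\hat K$ on $[k-n,k-1]$ and $\hat Y(k)$ is invertible, then
$$\big\|Y(k)\hat Y(k)^{-1}-\tfrac12\Pi-\Delta(k)\big\|\le n^{3/2}C_1\delta\operatorname{cond}\hat Y(k).\tag{9}$$
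□

**Proof:** The $n$ columns of $Y(k)-(\frac12\Pi+\Delta(k))\hat Y(k)$ are $(\Delta(i)-\Delta(k))y(i)$, $i\in[k-n,k-1]$. By (4), each has norm at most $nC_1\delta\|\hat Y(k)\|$. ■

For small $\bar\delta$, the first part of (8) makes the right-hand side of (9) at most $1/32$. Condition (8) thus certifies the whole closed-loop matrix.

## VII. Stability guarantees and episode rates

### A. Guarantees for the proposed controller

**Theorem 1.** Let $\mathcal P$ be a compact set of controllable pairs. For small $\bar\delta$, the controller of Sections V and VI has the following properties for all $\Theta\in\Sigma(\bar\delta)$, $x(0)\ne0$ and $k\ge0$.

(i) $\|K(k)\|\le C$ and $F(k)^\top S(k)F(k)\preceq\frac9{16}S(k)$, where $S(k):=H^\top H$ for the design in use. In particular, the controller is $\bar\delta$-safe.

(ii) $|x(k)|\le C(4/5)^{k-s}|x(s)|$ for all $s\le k$.

(iii) $N(k)\le C\Big(1+\min\big\{\bar\delta k,\ \sqrt{k\operatorname{var}(0,k)/\ell}\,\big\}\Big)$.

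(iv) If $n\le2$, then $N(k)\le C(1+\operatorname{var}(0,k))$.

(v) If $\Theta$ is eventually constant, only finitely many episodes occur. □

**Proof:** (i) The hypotheses of Proposition 1 hold at $t_0$ by (4). Suppose they hold at $t_j$. By (6), the new design satisfies $\|\Delta(k)\|\le1/16$ on $[t_j+T,t_j+\tau]$. By (8) and (9), it satisfies $\|\Delta(k)\|\le3/32$ on $[t_j+\tau,t_{j+1}-1]$. Hence (5) holds throughout cycle $j$.

If $t_{j+1}<\infty$, then $x(t_{j+1})\ne0$, and $\|\Delta(k)\|\le3/32+C_1T\bar\delta\le1/8$ on $[t_{j+1},t_{j+1}+T-1]$. The hypotheses thus hold at $t_{j+1}$. By induction (5) always holds, which gives the matrix inequality. The proof of Lemma 4 gives $\|K(k)\|\le M+1$.

(ii) Each step multiplies $|Hx|$ by at most $3/4$, and each change of design multiplies it by at most $M^2$. These changes are at least $\tau$ steps apart, and $M^{2/\tau}\le16/15$ for small $\bar\delta$.

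(iii) Consider a cycle that ends, and let $L_j:=t_{j+1}-t_j$ and $D_j:=\operatorname{var}(t_j,t_{j+1})$. With $h:=t_j+T+n$, set
$$z(k):=2^ky(h+k)/|y(h)|,\quad E(k):=2\Delta(h+k),\quad L:=t_{j+1}-h .$$
By (4) and (6), we may take $\nu=4C_1D_j$ in Lemma 1 whenever this number is at most $\nu_0$. Also $\Lambda\le\nu L_j$ and $\operatorname{cond}\hat Y(t_{j+1})\le2^n\operatorname{cond}Z$.

Suppose that $\nu L_j\le\ell/12$. Since $D_j\le\bar\delta L_j$, we have $\nu^2\le4C_1\bar\delta L_j\nu\le C\bar\delta\ell$. Thus $\nu\le\min\{\nu_0,1/8\}$ for small $\bar\delta$, and $(2+\nu)\Lambda\le\ell/4$. By (2) and (7), again for small $\bar\delta$,
$$\frac1{\operatorname{cond}\hat Y(t_{j+1})}\ge c\,\bar\delta^{1/4}-C\sqrt{\bar\delta\ell}\ge\bar\delta^{1/2}.$$
Moreover, $\|\Delta(t_{j+1})\|\le\nu/4\le1/32$. In view of (9), condition (8) then holds at $t_{j+1}$, a contradiction. Therefore
$$L_jD_j\ge c\,\ell.\tag{10}$$

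If $J$ cycles have ended by time $k$, then $J\le k/\tau$. By (10) and the Cauchy–Schwarz inequality, also
$$J\sqrt{c\ell}\le\sum_{j<J}\sqrt{L_jD_j}\le\sqrt{k\operatorname{var}(0,k)}.$$
Episodes occur only in the intervals $[t_j,t_j+T+n]$, so $N(k)\le(T+n+1)(J+1)$.

(iv) If $n\le2$ and $\nu\le\min\{\nu_0,1/8\}$, the last claim of Lemma 1 gives the same contradiction. Hence $D_j\ge c$ and $J\le C\operatorname{var}(0,k)$.

(v) By (10), a cycle that starts after the plant has become constant cannot end. ■

### B. Lower bounds for all safe controllers

Let $\mathcal P$ now be rich and let $\bar\delta\le r_0$. Define
$$\eta:=\frac{\bar\delta}{8W},\qquad L_0:=\Big\lceil\frac{4W}{\bar\delta}\Big\rceil,\qquad b:=\ln\frac2\eta=\ell+\ln(16W).$$
We call $\Theta\in\Sigma(\bar\delta/2)$ *central* if $B(k)=B_0$ and $\|A(k)-A_0\|\le r_0/2$ for all $k$.

For time-invariant plants, data that certify a gain must span the state space [14]. The next result is a quantitative counterpart for drifting plants.

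**Lemma 6.** Consider a $\bar\delta$-safe controller, a central plant and $x(0)\ne0$.

(i) For every complex unit row $\psi$ and every $s\ge0$, there is $k\in[s,s+L_0]$ such that $|\psi x(k)|>e^{-b}|x(k)|$.

(ii) If $F(\cdot)$ is constant on $[s,s+L]$ with $L>2L_0$, then its eigenvalues are nonzero and any two of them satisfy
$$|\lambda/\lambda'|^{L-2L_0}<e^{2b}.\tag{11}$$
□

**Proof:** (i) Suppose the claim fails. The real or the imaginary part of $\psi$ has norm at least $1/2$. So there is a real unit vector $v$ with $|v^\top x(k)|\le\eta|x(k)|$ on $[s,s+L_0]$. Let $v(k)$ be the orthogonal projection of $v$ on $x(k)^\perp$. Then $|v(k)|\le1$ and $|v(k)-v|\le\eta$.

With $w$ as in Definition 2, set
$$A'(k):=A(k)+\frac{k-s}{L_0}\,w\,v(k)^\top,\qquad k\in[s,s+L_0].$$
Let $A'=A$ before this interval, and keep $A'$ constant after it. This plant stays in $\mathcal P$ because $r_0/2+W\eta\le r_0$. Its speed is at most $\bar\delta/2+W/L_0+2W\eta\le\bar\delta$.

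The two plants have the same initial value, and $A'(k)x(k)=A(k)x(k)$ for $k\le s+L_0$. By induction they produce the same states and gains up to time $s+L_0$. At that time the traces of their closed-loop matrices differ by at least $3n-W\eta>2n$. This contradicts safety.

(ii) We may assume $|\lambda'|\le|\lambda|$. Let $\psi,\psi'$ be corresponding unit left eigenvectors. Apply (i) to $\psi$ on $[s,s+L_0]$ and to $\psi'$ on $[s+L-L_0,s+L]$, obtaining times $k_1$ and $k_2$. With $d:=k_2-k_1\ge L-2L_0$,
$$|\lambda'|^d|x(k_1)|\ge|\psi'x(k_2)|>e^{-b}|x(k_2)|\ge e^{-b}|\lambda|^d|\psi x(k_1)|\ge e^{-2b}|\lambda|^d|x(k_1)|.$$
Both claims follow. ■

A safe controller can thus hold a gain for a long time only if the closed-loop poles have nearly equal moduli. For $n\ge3$ this property is fragile, whatever the size of the gain.

**Lemma 7.** Let $n\ge3$, $F\in\mathbb R^{n\times n}$ and $\varepsilon>0$. There is a real matrix $E$ with $\|E\|=\varepsilon$ such that $F+E$ has eigenvalues $\lambda,\lambda'$ with $|\lambda|\ge\varrho(F)+\varepsilon$ and $|\lambda'|\le\varrho(F)$. □

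**Proof:** A dominant eigenvalue gives a real invariant subspace of dimension $d\in\{1,2\}$. Let the columns of $Q$ be an orthonormal basis of it, so that $FQ=QF_1$ with $|\det F_1|=\varrho(F)^d$. Write $F_1=OP$ with $O$ orthogonal and $P\succeq0$, and take $E:=\varepsilon QOQ^\top$.

The subspace is invariant under $F+E$, and the restriction $O(P+\varepsilon I)$ has determinant of modulus at least $(\varrho(F)+\varepsilon)^d$. For $d=2$ this is the arithmetic–geometric mean inequality. This gives $\lambda$. The map induced on the quotient space is unchanged and $d<n$, which gives $\lambda'$. ■

We can now state the main result.

**Theorem 2.** Let $\mathcal P$ be a rich compact set of controllable pairs. For small $\bar\delta$ and all $\delta\in(0,\bar\delta]$, the estimate (1) holds. The controller of Theorem 1, which does not depend on $\delta$, attains this order. □

**Proof:** The upper bounds follow from Theorem 1 and $\operatorname{var}(0,k)\le\delta k$. For the lower bounds, fix a $\bar\delta$-safe controller and $x(0)\ne0$, and keep $B=B_0$.

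First take any $v,w$ from Definition 2. Let $A$ travel back and forth between $A_0$ and $A_0+wv^\top$, each trip lasting $\lceil W/\delta\rceil$ steps. Comparing traces shows that no gain stabilizes both endpoints. Every trip contains an episode, so $r^\star\ge\delta/(2W)$ in any dimension.

Now let $n\ge3$ and set
$$\varepsilon:=\sqrt{\delta\ell},\qquad R:=\lceil2\varepsilon/\delta\rceil,\qquad L:=2L_0+\lceil4b/\varepsilon\rceil .$$
For small $\bar\delta$ we have $\varepsilon\le r_0/2$. We build the plant in rounds. A round starts at a time $s$ with $A(s)=A_0$, when $K(s)$ is already determined by the past. Let $E$ be given by Lemma 7 for $F(s)$. Move $A$ linearly to $A_0+E$ in $R$ steps, keep it there for $L$ steps, and return to $A_0$ in $R$ steps. The resulting sequence is central and belongs to $\Sigma(\delta)$.

Suppose a round contains no episode. Then $F(\cdot)=F(s)+E$ on $[s+R,s+R+L]$. Since $\varrho(F(s))<1$, Lemma 7 and (11) give $(1+\varepsilon)^{4b/\varepsilon}<e^{2b}$. This is false because $\ln(1+\varepsilon)\ge\varepsilon/2$.

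Each round therefore contains an episode. Its length is $2R+L\le C(1/\bar\delta+\sqrt{\ell/\delta})$, which concludes the proof. ■

The first construction, with $\delta=\bar\delta$, also shows that a safe controller with prescribed update times needs at least $c\bar\delta$ such times per step. Starting a cycle every $\tau$ steps achieves this order, by the proof of Theorem 1(i). This justifies the comparison in Section I.

The same lemmas settle whether monitoring a Lyapunov function is enough.

**Corollary 1.** Let $n\ge3$ and let $\mathcal P$ be rich with center $\Theta(0)$. Suppose that, for some $x(0)\ne0$, a controller starts with $F(0)^\top SF(0)\prec\sigma S$, where $S\succ0$ and $\sigma\in(0,1]$. If it keeps its gain as long as $x(k+1)^\top Sx(k+1)\le\sigma x(k)^\top Sx(k)$, then it is not $\bar\delta$-safe for any $\bar\delta>0$. □

**Proof:** Safety is preserved when $\bar\delta$ decreases, so assume $\bar\delta\le r_0$. Take $E$ from Lemma 7 for $F(0)$, with $\varepsilon\le r_0/2$ so small that the strict inequality holds on the segment from $F(0)$ to $F(0)+E$. Move $A$ to $A_0+E$ at speed at most $\bar\delta/2$ and leave it there. The gain never changes, so Lemma 6(ii) is violated for large $L$. ■

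This is the test of [1], used with a strict margin. The corollary does not conflict with the results of [1], which concern the solution and not the frozen loop.

### C. Case studies

*1) Identity input matrix.* The constants above come from compactness and may be large. When $B=I$, one episode per cycle suffices and the asymptotic constant can be found. The proof is in the appendix.

**Theorem 3.** Let $n\ge3$ and $\mathcal P=\{[A\ I]:A\in\mathbb R^{n\times n}\}$. For every $\beta\in(0,1)$ there is $\delta_0>0$ such that, for each $\bar\delta\in(0,\delta_0]$ and all sufficiently small $\delta>0$ (depending on $\bar\delta$),
$$(1-\beta)\sqrt{\frac{\delta}{\ln(1/\bar\delta)}}\le r^\star(\delta,\bar\delta)\le(1+\beta)\sqrt{\frac{\delta}{\ln(1/\bar\delta)}}. \qquad\square$$

*2) Stabilizable plants.* Without controllability, a safe controller may have to keep updating even though the plant never moves.

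**Proposition 2.** For all $n\ge2$ and $m\ge1$, there is a compact set of stabilizable pairs containing a plant with the following property. If this plant is held constant, $x(0)=e_1$ and $\bar\delta\le1$, then any $\bar\delta$-safe controller has an episode at least every $(2n+4)/\bar\delta$ steps. □

**Proof:** Let $f$ be the first basis vector of $\mathbb R^m$. Consider the pairs
$$A=e_2(te_2-\alpha\kappa e_1)^\top,\qquad B=(e_1+\alpha e_2)f^\top,\qquad|\kappa|\le1,$$
where either $t=0$ and $0\le\alpha\le1$, or $\alpha=1$, $|t|\le2n$ and $t\kappa\le0$. They form a compact set. The only possibly nonzero eigenvalue of $A$ is $t$. If $t\ne0$, its left eigenvector satisfies $(te_2-\kappa e_1)^\top B=(t-\kappa)f^\top\ne0$. All these pairs are thus stabilizable.

Take the constant plant $\alpha=t=0$, for which the state stays in $\mathbb Re_1$. Suppose a gain $K$ is held for $\lceil2/\bar\delta\rceil+\lceil2n/\bar\delta\rceil$ steps. The number $\kappa:=f^\top Ke_1$ is a closed-loop eigenvalue, so $|\kappa|<1$. With this $\kappa$, we have $(A+BK)e_1=\kappa e_1$ for all $\alpha$ and $t$.

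During these steps, a plant in $\Sigma(\bar\delta)$ can therefore raise $\alpha$ to $1$ and then $|t|$ to $2n$ without changing the data or the gain. The second move changes the closed-loop trace by $2n$, which contradicts safety. ■

## VIII. Conclusions

We have determined, up to constants, how often a gain must be updated to remain stabilizing while the plant drifts slowly in a rich compact set of controllable pairs. In dimensions one and two, the rate is that needed to follow the plant. From dimension three on, the dominant cost is keeping the loop excited enough to verify its stability. The results concern deterministic controllers and noise-free data, and the lower bounds concern stability of the frozen loop rather than mere convergence of the state. Noisy measurements and randomized controllers remain open.

## Appendix: Proof of Theorem 3

### A. Upper bound

Here $C$ depends only on $n$. Fix $\rho\in(1/2,1)$ with $1/\rho\le1+\beta$, and set $\theta:=(1-\rho)/4$ and $\chi:=1/(\bar\delta\ell)$.

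At time $t_j$, given an estimate $\hat A$, choose an orthogonal $H$ with $Hx(t_j)=|x(t_j)|e_1$, and hold $K=\rho H^\top\Pi H-\hat A$. Initially $t_0=0$ and $\hat A=A(0)$. Then $y=Hx$ obeys $y^+=(\rho\Pi+\Delta)y$, where $\Delta(k):=H(A(k)-\hat A)H^\top$. Let $t_{j+1}$ be the first $k\ge t_j+n$ at which
$$\operatorname{cond}\hat Y(k)\le\chi\quad\wedge\quad\|Y(k)\hat Y(k)^{-1}-\rho\Pi\|\le\theta\tag{12}$$
fails. The next estimate is $H^\top Y\hat Y^{-1}H-K$, evaluated at $t_{j+1}-1$.

Let $\Theta\in\Sigma(\delta)$ with $\delta\le\bar\delta$, and take $\bar\delta$ small in terms of $n$ and $\rho$. Inequality (9) holds with $\rho\Pi$ in place of $\frac12\Pi$ and $C_1=1$. We claim that $x(t_j)\ne0$ and
$$\|\Delta(t_j)\|\le2n^{3/2}\delta\chi\le C/\ell .$$
This is true for $j=0$. Assume it for $j$, and apply Lemma 1 with $z(0)=e_1$, $E(k)=\Delta(t_j+k)/\rho$ and $L=n$. Together with (9), it shows that (12) holds at $t_j+n$. Hence (12) holds on the nonempty interval $[t_j+n,t_{j+1}-1]$.

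By (9) and the induction hypothesis, $\|\Delta(k)\|\le2\theta$ on $[t_j,t_{j+1}-1]$. The singular values of $F(k)$ therefore lie strictly between $0$ and $1$. By (9) again, the next estimate has error at most $n^{3/2}\delta\chi+\delta$ at $t_{j+1}$. This proves the claim and, taking $\delta=\bar\delta$, safety.

Now fix $\bar\delta$, let $\delta\to0$, and suppose $L:=t_{j+1}-t_j\le\rho\sqrt{\ell/\delta}$. In Lemma 1 we can take $\nu=\delta(L+C\chi)/\rho=o(1)$, and
$$\Lambda\le(\delta L^2/2+C\chi\delta L)/\rho\le\rho\ell/2+o(1).$$
Thus $\operatorname{cond}\hat Y(t_{j+1})\le C\bar\delta^{-\rho}$, which is at most $\chi$ if $\bar\delta$ was chosen small enough. By (9), the second part of (12) also holds at $t_{j+1}$ for small $\delta$, a contradiction. Episodes are therefore more than $\rho\sqrt{\ell/\delta}$ steps apart.

### B. Lower bound

Fix $\bar\delta\le1$. As $A$ is unrestricted, the proof of Lemma 6 applies to every plant in $\Sigma(\bar\delta/2)$, with $w=3nv$ and $W=3n$. Hence $b=\ell+\ln(48n)$. Let
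$$L:=2\Big\lceil\tfrac12\sqrt{(b+1)/\delta}\,\Big\rceil .$$
We claim that, for small $\delta$, under any safe controller, every plant history on $[0,s]$ of speed at most $\delta$ has a continuation of speed at most $\delta$ with an episode in $[s+1,s+L]$. Concatenating continuations then gives $r^\star\ge1/L$. This suffices because $(b+1)/\ell\to1$ as $\bar\delta\to0$.

Suppose the claim fails along a sequence $\delta\to0$. For each such $\delta$ there are a controller and a history for which the gain stays constant on $[s,s+L]$ under every continuation of speed at most $\delta$. Write $F_\delta:=F(s)$ and count time from $s$. Constants below do not depend on $\delta$.

*Step 1: a limit matrix.* The gain at time $1$ equals that at time $0$ and does not depend on $A(1)$. By safety, $F_\delta+D$ is Schur whenever $\|D\|\le\bar\delta$. Hence
$$4\operatorname{tr}(F_\delta D)=\operatorname{tr}\big((F_\delta+D)^2\big)-\operatorname{tr}\big((F_\delta-D)^2\big)\le2n,$$
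so $\|F_\delta\|\le n/(2\bar\delta)$. Along a subsequence, $F_\delta\to F_0$ and $x(0)/|x(0)|\to x_0$.

*Step 2: the spectrum of $F_0$.* Apply (11) to the constant continuation. Since $L\to\infty$, all eigenvalues of $F_0$ have the same modulus $\rho_0\le1$.

Next take $E$ from Lemma 7 with $\varepsilon=\delta L/2$. Move to $F_\delta+E$ in $L/2$ steps and stay there. Then (11) gives
$$\big(1+\varepsilon/\varrho(F_\delta)\big)^{L/2-2L_0}<e^{2b}.$$
As $\varepsilon L/2\to(b+1)/4$, it follows that $\rho_0\ge1/8$. In particular $\xi(k):=F_0^kx_0$ never vanishes. By passing to the limit, $\xi$ satisfies Lemma 6(i) with a non-strict inequality.

Suppose an eigenvalue $\lambda$ of $F_0$ is not simple. Then there are independent rows with $\psi F_0=\lambda\psi$ and $\psi'F_0=\lambda\psi'+\alpha\psi$ for some scalar $\alpha$. If $\alpha=0$ or $\psi x_0=0$, a nonzero row annihilates the whole sequence $\xi$. Otherwise $\psi'\xi(k)/\psi\xi(k)$ changes by $\alpha/\lambda$ at each step, so $|\psi\xi(k)|/|\xi(k)|\to0$. Both cases contradict the excitation of $\xi$. The eigenvalues of $F_0$ are therefore simple.

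*Step 3: a direction of drift.* Since $n\ge3$, there are eigenvalues $\lambda_1$ and $\lambda_2\notin\{\lambda_1,\bar\lambda_1\}$. Near $F_0$ they extend to smooth functions $\lambda_i(F)$, with smooth left eigenvectors $\psi_i(F)$ of unit norm at $F_0$.

Let $g(F):=\ln|\lambda_1(F)/\lambda_2(F)|$, and let $P_1,P_2$ be the corresponding spectral projectors of $F_0$. The derivative of $g$ at $F_0$ in a real direction $E$ is $\operatorname{tr}(EQ)$, where
$$Q:=\operatorname{Re}(P_1/\lambda_1-P_2/\lambda_2).$$
A real $\lambda_i$ contributes to $Q$ one eigenvalue of modulus $1/\rho_0$, and a nonreal one contributes two of modulus $1/(2\rho_0)$. The sum of the singular values of $Q$ is at least the sum of the moduli of its eigenvalues, hence at least $2$. So there is an orthogonal $E$ with $\operatorname{tr}(EQ)\ge2$.

*Step 4: two continuations.* Consider $F^\pm(k):=F_\delta\pm k\delta E$. These matrices tend to $F_0$ uniformly on $[0,L]$, because $\delta L\to0$. Along either continuation, set
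$$\zeta_i(k):=\psi_i(F^\pm(k))x(k),\qquad h^\pm(k):=\ln|\zeta_1(k)/\zeta_2(k)|.$$

Given $k\in[0,L]$ and $i$, Lemma 6(i) provides $k'\in[0,L]$ with $|k-k'|\le L_0$ and $|\psi_i(F_0)x(k')|>e^{-b}|x(k')|$. As $F_0$ is invertible, $x(k)=(F_0^{k-k'}+o(1))x(k')$. Therefore
$$|\zeta_i(k)|\ge(e^{-b}-o(1))\rho_0^{k-k'}|x(k')|,\qquad|\zeta_{3-i}(k)|\le(1+o(1))\rho_0^{k-k'}|x(k')|.$$
Using this for $i=1,2$, we obtain, uniformly on $[0,L]$,
$$|\zeta_i(k)|\ge c|x(k)|,\qquad|h^\pm(k)|\le b+o(1).\tag{13}$$

On the other hand, $\zeta_i(k+1)=\lambda_i(F^\pm(k))\zeta_i(k)+O(\delta)|x(k)|$. With (13), this gives $h^\pm(k+1)-h^\pm(k)=g(F^\pm(k))+O(\delta)$. Since $h^+(0)=h^-(0)$,
$$h^+(L)-h^-(L)\ge(2-o(1))\sum_{k<L}2k\delta-O(\delta L)=2(b+1)-o(1).$$
This contradicts (13) and proves the claim. ■
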